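# On ℓ₂-performance of weakly-hard real-time control systems without acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear plants whose control inputs are lost subject to a weakly-hard real-time constraint that bounds the number of consecutive losses. The actuator applies zero or holds its last input, and the controller receives no acknowledgments. The known $\ell_2$-synthesis for this setting uses a single feedback gain. We construct a nonlinear controller that uses loss-dependent gains by inferring the losses from its measurements. Under state feedback, if some actuated direction is out of reach of the disturbance, it achieves the performance certified by the linear matrix inequalities for switched gains, and the optimal $\ell_2$-gain over all causal controllers is the same with and without acknowledgments. Without this range condition a finite gain is still preserved. However, for the zero strategy and every constraint "at least $r$ successes in $s$ attempts" with $2\le r<s$, the ratio of the two optimal gains is then unbounded over plants. For output feedback with a nonzero first Markov parameter, a finite gain is achievable without acknowledgments if and only if the plant is detectable and can be stabilized by state feedback with acknowledgments.

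**Keywords:** control over communication, switched systems, packet loss

## I. INTRODUCTION

A control input sent over an unreliable network may never reach the actuator. Weakly-hard real-time (WHRT) constraints [2] describe such losses deterministically, for instance by requiring that $r$ out of any $s$ consecutive attempts succeed. If packets are acknowledged, the controller knows when the permitted losses are used up and can rely on the next attempts. Many networks provide no acknowledgments.

Stabilization under WHRT constraints is treated in [3], [4]. Seidel, Lang and Allgöwer [1, Theorem 3] give linear matrix inequalities (LMIs) for a state feedback with guaranteed $\ell_2$-performance. To avoid acknowledgments, they use one gain at all nodes of the graph that describes the constraint. They point out that node-dependent gains are less conservative, and that these can be implemented with acknowledgments or, following [4], with a computing actuator and larger packets. The approach is extended to robust quadratic performance in [5]. Exact LMI hierarchies are known for analysis and for controllers that observe the switching [6]–[8].

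A separate line of work infers the fate of a packet from the response of the plant. Epstein, Shi and Murray [9] modify the control input so that losses can be detected in the presence of bounded noise, see also [10]. We borrow this probing idea. In an $\ell_2$-gain problem, however, no amplitude bound is available and the probe has to vanish with the disturbance, so wrong decisions cannot in general be excluded. Minimax adaptive control [11] gives $\ell_2$-gain bounds despite wrong decisions, for an unknown model that is constant in time.

This paper shows how to remove acknowledgments from a WHRT controller without changing the actuator or the packets. Let $B$ and $B^w$ be the input matrices of the control and the disturbance. For state feedback with $\operatorname{im}B\not\subseteq\operatorname{im}B^w$, we prove that the node-dependent LMIs guarantee the same gain without acknowledgments. We also prove that acknowledgments then give no advantage to any causal controller. The improvement over [1, Theorem 3], and over every linear controller without acknowledgments, can be arbitrarily large. Without the range condition, a finite gain is still preserved, but the optimal gain need not be. Finally, for plants with a nonzero first Markov parameter, we characterize the existence of a finite-gain output feedback. Output feedback is named as an open problem in [1].

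Section II states the problem. Section III brings controllers with acknowledgments into a standard form, and Section IV implements this form without acknowledgments. Section V contains the synthesis results, Section VI gives examples, and Section VII concludes.

### A. Notation

We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|$ for the $\ell_2$-norm, and $\|\cdot\|_T$ for its restriction to $0\le k\le T$. The symbol $(a,b)$ stacks vectors, $0^b$ denotes $b$ consecutive zeros, and $\ast$ marks symmetric blocks.

## II. SETUP

The plant is

$$
\begin{aligned}
x_{k+1}&=Ax_k+Bu^{\mathrm a}_k+B^ww_k,\\
z_k&=Cx_k+Du^{\mathrm a}_k+D^ww_k,\\
y_k&=Hx_k+H^ww_k,
\end{aligned}\tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k^{\mathrm a}\in\mathbb R^m$, $w_k\in\mathbb R^q$ and $B\ne0$. The measurement $y_k$ always reaches the controller. *State feedback* means $y_k=x_k$, as in [1]. The command $u^{\mathrm c}_k$ arrives if $\mu_k=1$ and is lost if $\mu_k=0$, so that

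$$
u^{\mathrm a}_k=\mu_ku^{\mathrm c}_k+(1-\mu_k)\eta u^{\mathrm a}_{k-1},\qquad u^{\mathrm a}_{-1}=0.\tag{2}
$$

Here $\eta=0$ is the zero strategy and $\eta=1$ the hold strategy. Sections III–V apply to both.

### A. WHRT constraints

**Definition 1 (WHRT constraint).** A WHRT constraint is a nonempty set $\lambda\subseteq\{0,1\}^s\setminus\{0^s\}$ that is closed under replacing a $0$ by a $1$. A sequence $\mu$ is *admissible* if $\mu_0=1$ and all its windows of length $s$ belong to $\lambda$.

This covers the four types of constraints in [2] and their conjunctions, provided that they bound the number of consecutive losses. Both this proviso and $\mu_0=1$ are also assumed in [1]. We write $\binom rs$ for "at least $r$ successes in every window of length $s$". Three properties follow from the definition.

- **(P1)** Replacing losses by successes preserves admissibility.
- **(P2)** A tail of an admissible sequence that starts with a success is admissible.
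- **(P3)** There are at most $s-1$ consecutive losses. In particular, $\|u^{\mathrm a}\|\le\sqrt s\,\|u^{\mathrm c}\|$.

### B. ℓ₂-performance

A controller *with acknowledgments* chooses $u^{\mathrm c}_k$ as an arbitrary function of $y_0,\dots,y_k$ and $\mu_0,\dots,\mu_{k-1}$. It is *acknowledgment-free* if it uses $y_0,\dots,y_k$ only.

**Definition 2 ($\ell_2$-performance).** A controller is *stabilizing* if there is a constant $c$ such that

$$
\|(x,u^{\mathrm c})\|\le c\,(|x_0|+\|w\|)\tag{3}
$$

for all $x_0$, all $w\in\ell_2$ and all admissible $\mu$. Its *$\ell_2$-gain* is the supremum of $\|z\|/\|w\|$ over $w\ne0$ and admissible $\mu$, with $x_0=0$. It has *$\ell_2$-performance with gain $\gamma$* if it is stabilizing and its $\ell_2$-gain is less than $\gamma$.

This implies asymptotic stability of the plant state and the performance inequality of [1]. We denote by $\gamma_{\rm ack}\le\gamma_{\rm free}$ the infima of the $\ell_2$-gain over stabilizing controllers with and without acknowledgments, where $\inf\emptyset=\infty$.

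## III. ℓ₂-PERFORMANCE WITH ACKNOWLEDGMENTS

In this section, we show that a state feedback needs only the most recent acknowledgments and can be made robust to additive errors.

### A. Window controllers

For $N\ge1$, let $\sigma_k=(\mu_{k-N},\dots,\mu_{k-1})$, where $\mu_j=1$ for $j<0$.

**Definition 3 (Window controller).** A window controller is a recursion

$$
\zeta_k=f_k(\sigma_k,\zeta_{k-1},y_k),\qquad\zeta_{-1}=0,\tag{4}
$$

where $u^{\mathrm c}_k$ consists of the first $m$ entries of $\zeta_k$. We require constants $L,\Delta$ such that, for all $k,\zeta,y$ and all $\sigma,\sigma'\in\{0,1\}^N$,

$$
|f_k(\sigma,\zeta,y)|\le L|(\zeta,y)|,\qquad
|f_k(\sigma,\zeta,y)-f_k(\sigma',\zeta,y)|\le\Delta|(\zeta,y)|.
$$

One can always take $\Delta=2L$. The *perturbed loop* is obtained by adding signals $d^x_k$, $d^{\mathrm a}_k$ and $d^\zeta_k$ to the right-hand sides of the state equation in (1), of (2) and of (4), respectively. Let $d=(d^x,d^{\mathrm a},d^\zeta)$.

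**Definition 4 (Certified level).** A window controller is *certified at level $\gamma_0$* if there is $\beta>0$ such that the perturbed loop satisfies

$$
\begin{aligned}
\|z\|&\le\gamma_0\|w\|+\beta(|x_0|+\|d\|),\\
\|(x,y,u^{\mathrm a},\zeta)\|&\le\beta(|x_0|+\|w\|+\|d\|)
\end{aligned}\tag{5}
$$

for all $x_0$, all $w,d\in\ell_2$ and all admissible $\mu$.

By causality, (5) also holds with $\|\cdot\|_T$ in place of $\|\cdot\|$.

### B. Converse result

The next proof uses value iteration for the usual $H_\infty$ game [12].

**Lemma 1.** Consider state feedback and let $\gamma_0>\gamma_{\rm ack}$. There is a window controller $u^{\mathrm c}_k=\kappa_k(\sigma_k,x_k)$ with $N=s$ that is certified at level $\gamma_0$. For $\lambda=\binom1s$ and $\lambda=\binom ss$, it can be chosen independent of $k$ and $\sigma_k$.

*Proof.* Fix $\gamma\in(\gamma_{\rm ack},\gamma_0)$ and a controller $\mathcal K$ with acknowledgments that has $\ell_2$-performance with gain $\gamma$. Put $\xi_k=(x_k,u^{\mathrm a}_{k-1})$ and $v_k=(x_k,u^{\mathrm a}_k,w_k)$, and define the quadratic form

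$$
\varphi(v)=|z|^2+\delta|(x,u^{\mathrm a})|^2-\gamma^2|w|^2 .
$$

By (3), (P3) and causality, we can fix $\delta>0$ so small that, for $x_0=0$, the controller $\mathcal K$ guarantees

$$
\sum_{k=0}^T\big(\varphi(v_k)+\delta|v_k|^2\big)\le0\quad\text{for all }T.\tag{6}
$$

A *history* is a finite, possibly empty, prefix of an admissible sequence.

*Step 1: a uniform cost bound.* We claim that there is a constant $c$ with the following property. After any history $\omega$ of length $k$, and from any $\xi_k=\xi$, some causal strategy guarantees $\sum_{t=k}^T\varphi(v_t)\le c|\xi|^2$ for all $T$.

For fixed $\mu$, (1) and (2) are linear. We can therefore split the trajectory as $v=v'+v''$ and send the sum of two commands.

The part $v'$ starts at $\xi$, has no disturbance, and is simulated by the controller. For this part, we start a fresh copy of $\mathcal K$ at each step until an attempt succeeds, and then keep that copy. By (P2), (P3) and (3), $\|v'\|$ is at most a constant times $|\xi|$.

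The part $v''$ starts at zero and receives $w$. Its state $x-x'$ is known. We control it by $\mathcal K$, run from time $0$ with $x_0=0$, history $\omega$, and no disturbance before time $k$. By (3), all signals of this run vanish before time $k$, so (6) applies to $v''$.

Young's inequality gives $\varphi(v'+v'')\le\varphi(v'')+\delta|v''|^2+c'|v'|^2$ for a constant $c'$. The claim follows.

*Step 2: value iteration.* For $\xi=(x,a)$, a command $u$ and $l\in\{0,1\}$, put $u^{\mathrm a}=lu+(1-l)\eta a$ and $\xi^+=(Ax+Bu^{\mathrm a}+B^ww,\,u^{\mathrm a})$. Define $V^0_\omega=0$ and

$$
W^T_{\omega l}(\xi,u)=\sup_w\big[\varphi(x,u^{\mathrm a},w)+V^T_{\omega l}(\xi^+)\big],\qquad
V^{T+1}_\omega(\xi)=\inf_u\max_lW^T_{\omega l}(\xi,u).
$$

The maximum is over those $l$ for which $\omega l$ is a history. By (P1), these include $l=1$.

By induction, $V^T_\omega$ is nonnegative and nondecreasing in $T$. It is also convex, since $\varphi$ is convex for fixed $w$, and suprema and partial infima preserve convexity. Moreover, $V^T_\omega(\xi)\le c|\xi|^2$. Otherwise, the recursion would supply successive choices of $l$ and $w$ that defeat the strategy of Step 1. Hence $V_\omega=\lim_TV^T_\omega$ is convex and $0\le V_\omega(\xi)\le c|\xi|^2$.

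The function $W^T_{\omega0}$ does not depend on $u$. The function $W^T_{\omega1}$ does not depend on $a$, is lower semicontinuous in $u$, and is at least $\delta|u|^2$. The number $\bar W=\sup_T\inf_uW^T_{\omega1}$ is at most $V_\omega(x,a)$ for every $a$, and hence at most $c|x|^2$. The sets $\{u:W^T_{\omega1}\le\bar W\}$ are thus nonempty, compact and nested. Choose $\kappa_\omega(x)$ in their intersection. Then $|\kappa_\omega(x)|\le\sqrt{c/\delta}\,|x|$, and $u=\kappa_\omega(x)$ gives

$$
\varphi(x,u^{\mathrm a},w)+V_{\omega l}(\xi^+)\le V_\omega(\xi)\tag{7}
$$

for all $w$ and all permitted $l$.

The choice of $\kappa_\omega$ involves $\omega$ only through the set of admissible continuations of $\omega1$. This set is determined by $(k,\sigma_k)$, and for the two special constraints it does not depend on $\omega$ at all. We thus obtain $\kappa_k(\sigma_k,\cdot)$. On windows that cannot occur, we use any one of the maps $\kappa_\omega$.

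*Step 3: perturbations.* In the perturbed loop, $v_k$ and $\xi_{k+1}$ differ by $O(|d_k|)$ from the values used in (7) at $\xi=\xi_k$. For $0<\tau\le1$, convexity gives

$$
V_\omega(\xi+\xi')\le(1-\tau)V_\omega(\xi)+\tau V_\omega(\xi+\xi'/\tau)
\le V_\omega(\xi)+2c\tau|\xi|^2+2c|\xi'|^2/\tau .
$$

Young's inequality gives a bound of the same form for $\varphi$. Write $V_k$ for the value of $V_\omega$ at $\xi_k$ and the current history. After rescaling $\tau$, we find for every $\tau>0$ a constant $c_\tau$ with

$$
\varphi(v_k)+V_{k+1}-V_k\le\tau|(\xi_k,w_k)|^2+c_\tau|d_k|^2 .
$$

Take $\tau\le\min\{\delta/2,\gamma_0^2-\gamma^2\}$ and sum over $k$. This yields

$$
\|z\|^2+\tfrac\delta2\|(x,u^{\mathrm a})\|^2\le\gamma_0^2\|w\|^2+c|x_0|^2+c_\tau\|d\|^2 .
$$

Together with $y=x$ and the bound on $\kappa_\omega$, this implies (5). ∎

## IV. ACKNOWLEDGMENT-FREE IMPLEMENTATION

We now run a window controller on inferred losses in place of acknowledgments.

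### A. Main idea and parity checks

We add a probe that is small relative to the current signal level. A wrong decision then requires a disturbance proportional to that level. The difficulty is that a wrong decision made at a low level may still be in memory when a much larger disturbance arrives. Whenever the level jumps, the controller therefore treats all remembered attempts as successful. By (P1), this is consistent with an admissible sequence. It costs little, because the misrepresented inputs are small compared with the new level.

Decisions are based on a parity relation, a standard tool in fault detection [13].

**Definition 5 (Parity check).** Let $h_0,\dots,h_\ell$ and $g_0,\dots,g_{\ell-1}$ be vectors with $|g_0|=1$. With signals set to zero at negative times, define

$$
Y_k=\sum_{j=0}^{\ell}h_j^\top y_{k+1-j},\qquad
e_k=Y_k-\sum_{j=0}^{\ell-1}g_j^\top u^{\mathrm a}_{k-j}.
$$

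These vectors form a *parity check with leakage $\vartheta$* if there is $c_0$ such that $\|e\|\le\vartheta\|w\|+c_0|x_0|$ along all trajectories of (1), for arbitrary $u^{\mathrm a}$.

**Lemma 2.** (a) Under state feedback, each $h$ with $|B^\top h|=1$ gives a parity check with $\ell=1$ and $\vartheta=|(B^w)^\top h|$. This number is zero for some such $h$ if and only if

$$
\operatorname{im}B\not\subseteq\operatorname{im}B^w.\tag{8}
$$

(b) If $HB\ne0$, then a parity check with finite leakage exists.

*Proof.* (a) Take $Y_k=h^\top(x_{k+1}-Ax_k)$ and $g_0=B^\top h$. Then $e_k=h^\top B^ww_k$. Condition (8) is equivalent to $\ker(B^w)^\top\not\subseteq\ker B^\top$.

(b) Let $\sum_{j=0}^na_jt^{n-j}$, with $a_0=1$, be the characteristic polynomial of $A$. Put $P_j=\sum_{i=0}^ja_iA^{j-i}$. Since $P_j-P_{j-1}A=a_jI$ and $P_n=0$,

$$
\sum_{j=0}^na_jx_{k+1-j}=\sum_{j=0}^{n-1}P_j(x_{k+1-j}-Ax_{k-j}).
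$$

Choose $h$ with $|(HB)^\top h|=1$, and set $\ell=n$, $h_j=a_jh$ and $g_j=(HP_jB)^\top h$. Then $e_k$ is a fixed linear combination of $w_{k+1-n},\dots,w_{k+1}$, plus a term linear in $x_0$ for finitely many $k$. ∎

### B. The controller

Given the commands sent up to time $k$, let $\mathcal Y_k^l$ be the set of values of $\sum_jg_j^\top u^{\mathrm a}_{k-j}$ over all admissible $\mu$ with $\mu_k=l$. By (P3), this sum involves only the last $\ell+s$ attempts. The product of the cardinalities of $\mathcal Y_k^0$ and $\mathcal Y_k^1$ is therefore at most $Q=4^{\ell+s}$. For $\ell=1$, one can take $Q=s$. The distance to an empty set is infinite.

Fix $\varepsilon\in(0,1]$, $\rho_{-1}=0$ and $\zeta_{-1}=0$. At time $k$, the *acknowledgment-free implementation* of (4) performs four steps.

1. **Level.** Set $\rho_k=\max\{\rho_{k-1}/2,\ |(\zeta_{k-1},y_k)|\}$. Call $k\ge1$ a *jump* if $\varepsilon\rho_k>\rho_{k-1}$.
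2. **Decision.** If $k\ge1$, let $\hat\mu_{k-1}$ be an index $l$ for which $\mathcal Y^l_{k-1}$ is nearest to $Y_{k-1}$.
3. **Memory.** If $k=0$ or $k$ is a jump, set $\hat\sigma_k=(1,\dots,1)$. Otherwise, obtain $\hat\sigma_k$ from $\hat\sigma_{k-1}$ by dropping the oldest entry and appending $\hat\mu_{k-1}$.
4. **Probe.** Set $\zeta_k=f_k(\hat\sigma_k,\zeta_{k-1},y_k)+\pi_k(g_0,0)$ and send its first $m$ entries. Here $\pi_k$ is the smallest number in $[-\varepsilon\rho_k,\varepsilon\rho_k]$ for which

$$
\operatorname{dist}(\mathcal Y^0_k,\mathcal Y^1_k)\ge\varepsilon\rho_k/Q.\tag{9}
$$

Such a number exists. The probe translates $\mathcal Y^1_k$ by $\pi_k$ and leaves $\mathcal Y^0_k$ unchanged. Thus (9) excludes at most $Q$ open intervals of length $2\varepsilon\rho_k/Q$, and these cannot cover a closed interval of length $2\varepsilon\rho_k$.

### C. ℓ₂-performance of the implementation

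**Theorem 1 (Removing acknowledgments).** Let a window controller be certified at level $\gamma_0$, and let a parity check with leakage $\vartheta$ be given. Put $c_1=1+2^N(\Delta+L+1+2^s)$. For every $\varepsilon\in(0,1]$ with $4\beta c_1\varepsilon\le1$, the acknowledgment-free implementation is stabilizing and has $\ell_2$-gain at most

$$
\gamma_0+4\beta^2c_1\varepsilon+4\beta Q\sqrt N\,\varepsilon^{-N-1}\Delta\,\vartheta .\tag{10}
$$

*Proof.* Fix $x_0$, $w\in\ell_2$, an admissible $\mu$ and a horizon $T$. Let $\mathcal A$ be the set of $k\in\{0,\dots,T\}$ for which $(k,k+N]$ contains a jump $t\le T$. Define $\nu_k=1$ for $k\in\mathcal A$ and $\nu_k=\mu_k$ otherwise. By (P1), $\nu$ is admissible. Let $\sigma^\nu_k$ denote its windows, and let $\mathcal B$ be the set of $k\in\{0,\dots,T\}\setminus\mathcal A$ with $\hat\sigma_k\ne\sigma^\nu_k$.

Up to time $T$, the actual run is a trajectory of the perturbed loop with loss sequence $\nu$, with $d^x=0$ and

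$$
d^\zeta_k=\zeta_k-f_k(\sigma^\nu_k,\zeta_{k-1},y_k),\qquad
d^{\mathrm a}_k=(\mu_k-\nu_k)(u^{\mathrm c}_k-\eta u^{\mathrm a}_{k-1}).
$$

The sequence $\nu$ depends noncausally on the run. This is harmless, because (5) holds for every admissible sequence and every $d$.

By step 4, $|u^{\mathrm c}_k|\le(L+1)\rho_k$. By (P3), $u^{\mathrm a}_{k-1}$ is zero or equals $u^{\mathrm c}_j$ for some $j\in[k-s,k-1]$, and step 1 gives $|u^{\mathrm c}_j|\le\rho_{j+1}\le2^s\rho_k$. Hence

$$
|d^\zeta_k|\le\big(\varepsilon+\Delta\mathbf 1_{\mathcal A\cup\mathcal B}(k)\big)\rho_k,\qquad
|d^{\mathrm a}_k|\le(L+1+2^s)\mathbf 1_{\mathcal A}(k)\rho_k.\tag{11}
$$

Let $k\in\mathcal A$, with a jump $t\le T$ in $(k,k+N]$. Then $\rho_k\le2^{t-1-k}\rho_{t-1}\le2^{t-1-k}\varepsilon\rho_t$. Summing over the possible pairs $(k,t)$ gives

$$
\sum_{k\in\mathcal A}\rho_k^2\le4^N\varepsilon^2\|\rho\|_T^2.\tag{12}
$$

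Now let $k\in\mathcal B$. The windows $\hat\sigma_k$ and $\sigma_k^\nu$ differ in the entry of some time $j\ge0$ with $k-N\le j<k$. If $(j,k]$ contained a jump, both entries would be $1$. So it contains none, and $\rho_k\le\varepsilon^{-N}\rho_j$. Since $k\notin\mathcal A$, it also follows that $j\notin\mathcal A$. The two entries are therefore $\hat\mu_j$ and $\mu_j$, and the decision on $\mu_j$ was wrong.

The number $Y_j$ lies within $|e_j|$ of $\mathcal Y_j^{\mu_j}$. By step 2, it then also lies within $|e_j|$ of the other set. Thus (9) implies $\varepsilon\rho_j/Q\le2|e_j|$. Each $j$ occurs for at most $N$ values of $k$, so

$$
\sum_{k\in\mathcal B}\rho_k^2\le4NQ^2\varepsilon^{-2N-2}\|e\|^2.\tag{13}
$$

Combining (11)–(13), we obtain

$$
\|d\|_T\le c_1\varepsilon\|\rho\|_T+2Q\sqrt N\varepsilon^{-N-1}\Delta\|e\|.
$$

From $\rho_k^2\le\rho_{k-1}^2/4+|(\zeta_{k-1},y_k)|^2$ and (5), we also have

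$$
\|\rho\|_T\le2\beta(|x_0|+\|w\|+\|d\|_T).
$$

Since $2\beta c_1\varepsilon\le1/2$, these two inequalities give

$$
\|d\|_T\le4\beta c_1\varepsilon(|x_0|+\|w\|)+4Q\sqrt N\varepsilon^{-N-1}\Delta\,(\vartheta\|w\|+c_0|x_0|).
$$

The right-hand side does not depend on $T$. Inserting it into the truncated form of (5) and letting $T\to\infty$ proves (3) and (10). ∎

The permitted range of $\varepsilon$ does not involve $\vartheta$. Wrong decisions can thus increase the gain, but they cannot destroy stability.

## V. CONTROLLER SYNTHESIS

### A. State feedback

We use the lifting of [1]. If a success at time $k$ is followed by exactly $l$ losses, then (1) and (2) give

$$
x_{k+l+1}=\tilde A_lx_k+\tilde B_lu^{\mathrm c}_k+\tilde B^w_l\tilde w,\qquad
\tilde z=\tilde C_lx_k+\tilde D_lu^{\mathrm c}_k+\tilde D^w_l\tilde w,
$$

where $\tilde w=(w_k,\dots,w_{k+l})$ and $\tilde z=(z_k,\dots,z_{k+l})$.

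A *lifted graph with memory $N$* is a finite graph with labeled edges $(i,j,l)\in\mathcal E$, together with maps $\iota_k$ from $\{0,1\}^N$ to its nodes. Every node has an outgoing edge. Whenever $k$ and $k'=k+l+1$ are consecutive successes of an admissible sequence, $(\iota_k(\sigma_k),\iota_{k'}(\sigma_{k'}),l)$ is an edge. Every WHRT constraint has such a graph with $N=s$: take as nodes the distinct sets of admissible continuations after a success.

**Theorem 2 ($\ell_2$-performance synthesis without acknowledgments).** Consider state feedback and a lifted graph with memory $N$. Suppose that there are $S_i\succ0$, $G_i$ and $R_i$ with

$$
\begin{bmatrix}
G_i+G_i^\top-S_i&\ast&\ast&\ast\\
0&\gamma I&\ast&\ast\\
\tilde A_lG_i+\tilde B_lR_i&\tilde B^w_l&S_j&\ast\\
\tilde C_lG_i+\tilde D_lR_i&\tilde D^w_l&0&\gamma I
\end{bmatrix}\succ0\qquad\forall(i,j,l)\in\mathcal E.\tag{14}
$$

Put $K_i=R_iG_i^{-1}$. Then $u^{\mathrm c}_k=K_{\iota_k(\sigma_k)}x_k$ satisfies (5) with some $\beta$ and some $\gamma_0<\gamma$. For every $h$ with $|B^\top h|=1$ and all sufficiently small $\varepsilon$, its acknowledgment-free implementation has $\ell_2$-performance with gain

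$$
\gamma+4\beta s\sqrt N\varepsilon^{-N-1}\,\max_{i,j}|K_i-K_j|\;|(B^w)^\top h|.\tag{15}
$$

In particular, under (8), an acknowledgment-free controller has $\ell_2$-performance with gain $\gamma$.

*Proof.* We begin with the standard slack-variable argument [1], [14]. Since $G_i+G_i^\top\succ S_i\succ0$, the matrix $G_i$ is invertible. Use $G_i^\top S_i^{-1}G_i\succeq G_i+G_i^\top-S_i$, a congruence with $\operatorname{diag}(G_i^{-1},I,I,I)$, and a Schur complement. With $x^+$ denoting the state at the next success, this gives some $\delta\in(0,\gamma)$ such that, on every edge,

$$
(x^+)^\top S_j^{-1}x^+-x^\top S_i^{-1}x+\gamma^{-1}|\tilde z|^2-\gamma|\tilde w|^2\le-\delta|(x,\tilde w)|^2.\tag{16}
$$

Summation yields $\|z\|\le\gamma_0\|w\|$ for $x_0=0$ and $d=0$, where $\gamma_0^2=\gamma^2-\gamma\delta$.

For $w=0$, (16) gives uniform exponential decay from every success time. By (P3), $(x_k,u^{\mathrm a}_{k-1})$ then decays uniformly and exponentially from every initial time. The loop is linear for fixed $\mu$, so superposition of the responses to $w$, $x_0$ and $d$ gives (5).

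Now apply Theorem 1 with the parity check of Lemma 2(a), $Q=s$ and $\Delta=\max_{i,j}|K_i-K_j|$. Take $\varepsilon$ so small that also $\gamma_0+4\beta^2c_1\varepsilon<\gamma$. ∎

For $G_i=G$ and $R_i=R$, the second term in (15) vanishes, and we recover the guarantee of [1, Theorem 3] on the same graph. The LMIs (14) themselves are proposed in [1] for networks with acknowledgments. What is new is their validity without acknowledgments for the actuator (2).

Condition (8) holds for almost all pairs $(B,B^w)$ if $q<n$. It fails if $B^w$ has full row rank, and also in the numerical example of [1], where $B=B^w$. In these cases, (15) is finite but may exceed the bound obtained with a single gain.

The next result applies to all causal controllers, whether or not they come from an LMI.

**Theorem 3 (Optimal $\ell_2$-gain).** Under state feedback, $\gamma_{\rm free}<\infty$ if and only if $\gamma_{\rm ack}<\infty$. Moreover, $\gamma_{\rm free}=\gamma_{\rm ack}$ if (8) holds, or if $\lambda=\binom1s$ or $\lambda=\binom ss$.

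*Proof.* Since $\gamma_{\rm ack}\le\gamma_{\rm free}$, we may assume $\gamma_{\rm ack}<\infty$. Let $\gamma_0>\gamma_{\rm ack}$. Lemma 1, Lemma 2(a) and Theorem 1 give $\gamma_{\rm free}<\infty$. Under (8), take $\vartheta=0$ and let $\varepsilon\to0$ in (10) to get $\gamma_{\rm free}\le\gamma_0$. For the two special constraints, the controller of Lemma 1 is already acknowledgment-free, and the same inequality follows. Finally, let $\gamma_0\downarrow\gamma_{\rm ack}$. ∎

### B. Output feedback

**Theorem 4 (Separation principle).** Let $HB\ne0$. The following statements are equivalent.

(a) There is a stabilizing acknowledgment-free output feedback.

(b) There is a stabilizing output feedback with acknowledgments.

(c) The pair $(A,H)$ is detectable, and the plant with $w=0$ has a stabilizing state feedback with acknowledgments.

*Proof.* Clearly (a) implies (b). Assume (b). For $w=0$, the controller is a state feedback with acknowledgments. By (3), it responds to $y\equiv0$ with $u^{\mathrm c}\equiv0$. Hence $(A^kx_0)_{k\ge0}\in\ell_2$ for every unobservable $x_0$, which is detectability. This proves (c).

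Assume (c). Let $\kappa_k$ be given by Lemma 1 for the plant with $y=x$, $B^w=0$ and $D^w=0$. Choose $F$ such that $A-FH$ is Schur stable. The recursion

$$
\begin{aligned}
\hat u_{k-1}&=\mu_{k-1}u^{\mathrm c}_{k-1}+(1-\mu_{k-1})\eta\hat u_{k-2},\\
\hat x_k&=A\hat x_{k-1}+B\hat u_{k-1}+F(y_{k-1}-H\hat x_{k-1}),\\
u^{\mathrm c}_k&=\kappa_k(\sigma_k,\hat x_k)
\end{aligned}
$$

is a window controller with $\zeta_k=(u^{\mathrm c}_k,\hat x_k,\hat u_{k-1},y_k)$. In its perturbed loop, let $\hat x_k$ and $\hat u_{k-1}$ denote the values before $d^\zeta_k$ is added. Then

$$
\begin{aligned}
\hat u_k-u^{\mathrm a}_k&=(1-\mu_k)\eta(\hat u_{k-1}-u^{\mathrm a}_{k-1})+O(|d_k|),\\
x_{k+1}-\hat x_{k+1}&=(A-FH)(x_k-\hat x_k)+O(|w_k|+|d_k|+|\hat u_k-u^{\mathrm a}_k|).
\end{aligned}
$$

By (P3) and Schur stability, both errors have $\ell_2$-norm $O(|x_0|+\|w\|+\|d\|)$. The same then holds for the signal $\hat x_{k+1}-A\hat x_k-Bu^{\mathrm a}_k$.

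Thus $(\hat x,u^{\mathrm a},u^{\mathrm c})$ is a trajectory of the perturbed state-feedback loop, with a perturbation of that order. By (5) for $\kappa_k$, all signals have norm $O(|x_0|+\|w\|+\|d\|)$. The output feedback is therefore certified at a finite level. Lemma 2(b) and Theorem 1 give (a). ∎

## VI. EXAMPLES

All examples use the zero strategy and can be checked by hand.

### A. A plant that no single gain stabilizes

Let $\lambda=\binom24$ and

$$
A=\begin{bmatrix}0&1\\-4&4\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
A_K=A+BK=\begin{bmatrix}0&1\\a&b\end{bmatrix}.
$$

The periodic sequences generated by $1$, $10$ and $1100$ are admissible. A stabilizing $K$ must therefore make $A_K$, $AA_K$ and $A^2A_K^2$ Schur stable. A real Schur stable $2\times2$ matrix satisfies $\det<1$ and $1\pm\operatorname{tr}+\det>0$. The first two matrices thus confine $(a,b)$ to the triangle

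$$
a+b<1,\qquad a>-\tfrac14,\qquad4b>3+3a.
$$

The third requires $16a^2+4ab+12b^2+8a-16b+1>0$. This polynomial is convex. At the vertices $(-\frac14,\frac54)$, $(-\frac14,\frac9{16})$ and $(\frac17,\frac67)$, it equals $-\frac52$, $-\frac{369}{64}$ and $-\frac{95}{49}$. So no $K$ stabilizes, and the LMIs of [1, Theorem 3] are infeasible for every $\gamma$.

Now let node $i\in\{1,2,3\}$ mean that the current success follows exactly $i-1$ losses. The edges are

$$
(1,1,0),\ (1,2,1),\ (1,3,2),\ (2,1,0),\ (2,2,1),\ (3,1,0).
$$

Take $K_1=K_2=[\,4\ \ {-25/8}\,]$ and $K_3=[\,4\ \ {-4}\,]$. Then $x^+$ depends only on the second entry of $x$. At nodes 1 and 2, this entry is multiplied by $\frac78$, $-\frac12$ and $-\frac{11}2$ for $l=0,1,2$, respectively. At node 3 it is multiplied by $0$.

With $(p_1,p_2,p_3)=(1,1,\frac1{36})$ and small $\delta>0$, the forms $x^\top\operatorname{diag}(\delta,p_i)x$ therefore decrease strictly along all edges when $w=0$. Hence (14) holds with $G_i=S_i=\operatorname{diag}(\delta,p_i)^{-1}$, $R_i=K_iG_i$ and large $\gamma$, for any performance channels. Theorem 2 gives a finite gain without acknowledgments. By Theorem 4, a noisy measurement of the second state entry is enough.

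### B. The range condition and the need for nonlinearity

**Theorem 5 (Sharpness).** Let $\lambda=\binom rs$ with $2\le r<s$, and consider state feedback with the zero strategy. For all $M\ge1$ and $\theta\in[0,1]$, there is a plant with the following properties.

(a) $\gamma_{\rm ack}\le\sqrt{s-r}$. If $\theta=0$, then (8) holds and $\gamma_{\rm free}\le\sqrt{s-r}$.

(b) $\gamma_{\rm free}\ge M\sqrt\theta/4$.

(c) Every stabilizing linear acknowledgment-free controller, even a time-varying one of infinite order, has $\ell_2$-gain at least $M/4$.

*Proof.* Put $b=s-r$. Superscripts denote blocks in $\mathbb R^2$, and $u^{\mathrm a}=(u^1,\dots,u^{b+2})$. The plant is

$$
\begin{aligned}
x^0_{k+1}&=w^0_k,\\
x^1_{k+1}&=Mx^0_k+u^1_k+w^1_k,\\
x^j_{k+1}&=x^{j-1}_k+u^j_k+w^j_k\qquad(2\le j\le b),\\
x^{b+1}_{k+1}&=u^{b+1}_k+\operatorname{diag}(1,\theta)\,w^{b+1}_k,\\
z_k&=\big(x^b_k+u^{b+1}_k/M,\ \ x^{b+1}_k+u^{b+2}_k\big).
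\end{aligned}
$$

(a) Always command $u^1=-Mx^0$, $u^j=-x^{j-1}$ for $2\le j\le b$, and $u^{b+2}=-x^{b+1}$. Command $u^{b+1}=-Mx^b$ if the last $b$ attempts all failed, and $u^{b+1}=0$ otherwise. The closed-loop state matrices are strictly lower block triangular, so this controller is stabilizing.

Let $x_0=0$. If the last $b$ attempts failed, then the current and the next attempt succeed, because $s\ge b+2$. In this case, the first block of $z_k$ is zero. Otherwise, it is a partial sum of $w^b_{k-1},\dots,w^1_{k-b}$. The second block is $(1-\mu_k)x^{b+1}_k$, and $\mu_k=0$ implies $u^{b+1}_{k-1}=0$. Its norm is therefore at most $|w^{b+1}_{k-1}|$. The Cauchy–Schwarz inequality gives $\|z\|^2\le b\|w\|^2$.

For $\theta=0$, the last state entry is actuated but undisturbed. Hence (8) holds and Theorem 3 applies.

(b) Let $\theta>0$, and take a stabilizing acknowledgment-free controller with $\ell_2$-gain $\gamma$. Let $x_0=0$, so that $u^{\mathrm c}_0=0$ by (3). Apply $w_0=(a,0,\dots,0)$ with $|a|=1$, and let $u$ be the command at time 1. We compare three runs, with no further disturbance unless stated. Each has exactly $b$ losses and is thus admissible.

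1. Let $\mu=(1,1,0^b,1,1,\dots)$. During the losses, the output displays the blocks $x^1_2,\dots,x^{b+1}_2$, while $x_2^0=0$. Hence $|Ax_1+Bu|\le\gamma$.
2. Let $\mu=(1,0^b,1,1,\dots)$, and let $v$ be the command at time $b+1$. Since $x^b_{b+1}=Ma$, we have $|Ma+v^{b+1}/M|\le\gamma$. Hence $|v^{b+1}|\ge M(M-\gamma)$.
3. Let $\mu=(1,1,0^{b-1},1,0,1,1,\dots)$, and choose $w_1$ with $B^ww_1=-Bu$. Up to time $b+1$, the states agree with those of run 2, so $v$ is sent again. The second block of $z_{b+2}$ equals $v^{b+1}$. Hence $|v^{b+1}|\le\gamma(1+|w_1|)$.

We have $w_1=Ax_1-(B^w)^{-1}(Ax_1+Bu)$, so run 1 gives $|w_1|\le M+\gamma/\theta$. Runs 2 and 3 then yield

$$
M^2\le\gamma(1+2M+\gamma/\theta)\le3M\gamma+\gamma^2/\theta .
$$

For $\gamma\le M\sqrt\theta/4$, the right-hand side is at most $13M^2/16$, a contradiction.

(c) For a linear controller, $u$ is linear in $a\in\mathbb R^2$. Choose the unit vector $a$ so that the second entry of $u^{b+1}$ vanishes. Then $w_1=-Bu$ serves in run 3 for every $\theta\in[0,1]$, and $|w_1|\le M+\gamma$. The last inequality now holds with $1$ in place of $\theta$. ∎

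Take $\theta=1$ and let $M\to\infty$. Together with Theorem 3, this gives a dichotomy for state feedback with the zero strategy and $\lambda=\binom rs$. The two optimal gains agree for all plants if $r\in\{1,s\}$, and their ratio is unbounded otherwise.

For a direct comparison with [1], take $\lambda=\binom23$ and $\theta=0$. The lifted graph has the edges $(1,1,0)$, $(1,2,1)$ and $(2,1,0)$. With the gains from (a), the functions $V_1=|x^1|^2$ and $V_2=0$ satisfy

$$
V_j(x^+)-V_i(x)+|\tilde z|^2\le|\tilde w|^2
$$

on each edge. The functions $U_1=|x|^2$ and $U_2=(M^2+1)|x|^2$ decrease strictly when $\tilde w=0$. For any $\gamma>1$ and sufficiently small $\delta>0$, (14) therefore holds with $\gamma x^\top S_i^{-1}x=V_i+\delta U_i$, $G_i=S_i$ and $R_i=K_iG_i$. Theorem 2 thus certifies every $\gamma>1$, whereas by (c) the LMIs of [1, Theorem 3] cannot certify any $\gamma<M/4$.

### C. The condition HB ≠ 0

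Let $\lambda=\binom13$, and consider scalar states with

$$
x^1_{k+1}=2x^1_k+u^{\mathrm a}_k,\qquad x^2_{k+1}=x^1_k,\qquad y_k=x^2_k .
$$

Here $HB=0$, and statement (c) of Theorem 4 holds with $u^{\mathrm c}_k=-2x^1_k$. Without acknowledgments, $u^{\mathrm c}_k$ and $u^{\mathrm c}_{k+1}$ cannot depend on $(\mu_k,\mu_{k+1})$. The values of $x^1_{k+2}$ under the blocks $10$, $01$ and $11$ thus satisfy $X_{10}+X_{01}-X_{11}=4x^1_k$. One of these blocks multiplies $|x^1|$ by at least $4/3$, and all their concatenations after $\mu_0=1$ are admissible. For $x_0=(1,0)$, (3) forces $u_0^{\mathrm c}=0$, so $x_1^1=2$ and the state can be made to diverge. Hence statement (a) fails, and the assumption $HB\neq0$ cannot be dropped.

## VII. CONCLUSIONS

We showed that loss-dependent controllers for WHRT control systems can be implemented without acknowledgments. Under state feedback, a finite $\ell_2$-gain is always preserved. Under the range condition (8), the LMI-certified gain and the optimal gain are preserved as well. For output feedback with $HB\ne0$, the existence of a finite-gain controller obeys a separation principle.

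The controllers are nonlinear and in general discontinuous, and the constants in (10) grow exponentially with the window length. Smaller constants would be useful in applications. We have not determined $\gamma_{\rm free}$ in general when (8) fails, nor the optimal output-feedback gain. A characterization for $HB=0$ also remains open.
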